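# A SHARP PHASE TRANSITION FOR THE LOCAL MINIMA OF SPARSE BLIND DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the blind deconvolution of a sparse filter and a sparse source from a single observation. The usual $\ell^1$ cost function is globally minimized by a Dirac filter, so its usefulness depends on the true pair being a local minimum. Experiments have suggested that this happens up to a constant proportion of nonzero entries. We prove this and compute the exact boundary, for Bernoulli–Gaussian sequences of large prime length. For equal densities the transition occurs at about $0.2294$, above the Donoho–Tanner value $0.1928$. The gap arises because the linearized measurement operator is built from the unknowns themselves. Below the boundary, the true pair is the only stationary point in a neighborhood of inverse polylogarithmic relative size. Above it, no tuning of the cost function makes the true pair stationary.

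***Index Terms*—** blind deconvolution, sparsity, local minima, phase transition, message passing

## 1. INTRODUCTION

Blind deconvolution seeks a filter $a$ and a source $s$ given only $x=a*s$. Maximum a posteriori (MAP) methods select a factorization by minimizing a cost that promotes sparsity. They often return the observation itself, together with a Dirac filter [1].

Benichoux, Vincent and Gribonval [2] showed that this failure is intrinsic: for a large class of shift-invariant priors, the trivial factorization is a global minimum. They also noted that a well initialized method may still succeed if the true pair is a *local* minimum. Evaluating a criterion from dictionary learning [3] numerically, they found that this is often so when the two densities sum to at most about $0.4$. Recent work on learned priors reaches the same picture, with local recovery guaranteed under a transversality assumption [4].

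To our knowledge, local minimality has not been proved for two full-length sequences of any constant densities. Existing guarantees place the unknowns in random or generic dictionaries [5–7], or treat filters much shorter than the source [8, 9]. For sparsity in the canonical basis, some supports are not even identifiable [10]. In linear inverse problems, the $\ell^1$ transition is given by the Donoho–Tanner curve [11], now established for broad classes of matrices [12, 13]. Those results require a signal independent of the matrix. Here the signal determines the matrix.

In this paper we compute the limit of the criterion used in [2], for every pair of densities. We also prove a quantitative transversality property up to the dimension-counting limit. Section 2 describes the model and Section 3 states the transition. Section 4 presents the ingredients of the analysis, and Section 5 concludes. All proofs are in the appendix.

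## 2. MODEL AND COST FUNCTIONS

Let $n$ be prime and let $*$ be circular convolution on $\mathbb Z_n$. Fix $\rho_1,\rho_2\in(0,1)$. The pair $b=(b_1,b_2)=(a,s)$ has independent entries, with
$$b_i(t)\sim(1-\rho_i)\,\delta_0+\rho_i\,\mathcal N(0,1/\rho_i).$$
We write $S=(S_1,S_2)$ for its support and $Z=(Z_1,Z_2)$ for the complement. We consider
$$\min_{a',s'}\ \|a'\|_1+C\|s'\|_1\quad\text{s.t. }a'*s'=x,\tag{P0}$$
and its penalized form
$$\min_{a',s'}\ \lambda\|x-a'*s'\|_2^2+\|a'\|_1+C\|s'\|_1.\tag{P1}$$

Hats denote the unitary Fourier transform. For pairs $v,y$, set
$$M(v)y=n^{-1/2}(v_2*y_1+v_1*y_2)=M(y)v.$$
Its transform is $\hat v_2\hat y_1+\hat v_1\hat y_2$. The tangent space at $b$ to the constraint in (P0) is the kernel of $M:=M(b)$. It contains the scaling direction $(a,-s)$.

**Definition 1** *The local criterion $\Gamma_n\in[0,\infty]$ is the least constant such that, for all $y\in\ker M$,*
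$$\Big|\sum_{i}\frac{\langle\operatorname{sign}b_i,y_i\rangle}{\|b_i\|_1}\Big|\le\Gamma_n\sum_{i}\frac{\|y_i\|_{\ell^1(Z_i)}}{\|b_i\|_1}.\tag{1}$$

This is the criterion of [2, Section 4.1] for two $\ell^1$ priors. Below, "whp" means with probability tending to one as $n\to\infty$ through the primes. Constants may depend on $\rho_1,\rho_2$.

## 3. THE PHASE TRANSITION

### 3.1. Main result

Let $G$ be standard Gaussian. For $\rho<\delta<1$, define $\tau>0$ and $e(\rho,\delta)$ by
$$\delta=\rho+(1-\rho)\,\mathbb P(|G|>\tau),\qquad e(\rho,\delta)=\frac{1-\rho}{\tau}\,\mathbb E(|G|-\tau)_+.\tag{2}$$
Set $e(\rho,\delta)=0$ for $\delta\le\rho$. Let $w_i=1/\mathbb E|b_i(0)|=\sqrt{\pi/(2\rho_i)}$.

For $r>0$, let $(\gamma_1,\gamma_2)=(r,1)$ and $\Delta=\gamma_1E_1+\gamma_2E_2$, where $E_1,E_2$ are independent standard exponential variables. Define
$$\delta_i=\mathbb E\frac{\gamma_iE_i}{\Delta},\qquad\frac1\mu=\mathbb E\frac{E_1E_2}{\Delta},\qquad k_i=\gamma_i\frac{1-\delta_i}{\delta_i}.$$
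Explicitly,
$$\delta_1=1-\delta_2=\frac{r(r-1-\log r)}{(r-1)^2},\qquad\mu=\frac{(r-1)^3}{r^2-1-2r\log r},$$
with $\delta_1=1/2$ and $\mu=3$ at $r=1$.

**Theorem 1** *The criterion $\Gamma_n$ converges in probability to a limit $\Gamma$. If $\rho_1+\rho_2\ge1$, then $\Gamma=\infty$. Otherwise*
$$\Gamma^2=\max_{r>0}\ \frac{\mu-\gamma_1-\gamma_2+(\frac\pi2-1)(k_1+k_2)}{k_1w_1^2\,e(\rho_1,\delta_1)+k_2w_2^2\,e(\rho_2,\delta_2)}.\tag{3}$$

Remarks:

- Where it is finite, $\Gamma$ is strictly increasing in each density. Thus, for each $\rho_1$, at most one $\rho_2$ has $\Gamma=1$.
- For $\rho_1=\rho_2=\rho$, the maximum is attained at $r=1$, and
$$\Gamma^2=\Big(1-\frac1\pi\Big)\frac{\rho}{e(\rho,1/2)}.$$
This equals $1$ at $\rho\approx0.2294$.
- For an $n\times2n$ Gaussian matrix independent of $b$, the threshold solves $\rho=e(\rho,1/2)$, which gives $\rho\approx0.1928$ [11, 13]. The dependence between $M$ and $b$ therefore helps.

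### 3.2. Consequences for MAP estimation

**Corollary 1** *(i) Suppose $\Gamma<1$, and let $C=\|a\|_1/\|s\|_1$. There is a constant $A$ such that, whp, $(a,s)$ is the unique minimizer and the only stationary point of (P0) among the feasible pairs with*
$$\max_\omega|\hat a'(\omega)/\hat a(\omega)-1|\le(\log n)^{-A}.$$
*On this event, (P1) with data $a*s+z$ has local minima converging to $(a,s)$ as $\lambda\to\infty$ and $\lambda\|z\|_2^2\to0$.*

*(ii) Suppose $\Gamma>1$. Then whp, for every $C>0$, $(a,s)$ is not a stationary point of (P0). Moreover, some neighborhood of $(a,s)$ contains no stationary point of (P1), whatever $\lambda$ and the data.*

Concave priors work locally up to the dimension-counting limit.

**Corollary 2** *Suppose $\rho_1+\rho_2<1$. Then whp, for all $0<p<1$, $(a,s)$ is a strict local minimum of $\|a'\|_p+C\|s'\|_p$ subject to $a'*s'=x$, where $C=\|a\|_p/\|s\|_p$.*

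## 4. LOCAL ANALYSIS

We use normalized quantities: $|v|_n=n^{-1/2}\|v\|_2$, $\operatorname{tr}_n=n^{-1}\operatorname{tr}$, and $\|W\|_{(p)}=(\operatorname{tr}_n|W|^p)^{1/p}$. The operator norm is $\|W\|$. We set $\Lambda=\log n$, and call a sequence *negligible* if it is $O(\Lambda^{-A})$ for every $A$.

### 4.1. An approximate certificate

We look for a subgradient $u$ that is orthogonal to $\ker M$. Fix $r$ with $\rho_1<\delta_1<1-\rho_2$.

A *profile* is an odd Lipschitz function $\chi_i$, constant near $+\infty$, with $0\le\chi_i'\le1$ and $(1-\rho_i)\mathbb E\chi_i'(G)=1-\delta_i$. Clipping at the level $\tau_i$ given by (2) is a profile. It is a uniform limit of smooth profiles, obtained by mollifying and adjusting the level.

Given profiles and $\sigma_1,\sigma_2>0$, consider the equations
$$u_i=w_i\operatorname{sign}b_i+1_{Z_i}\,\sigma_i\chi_i(p_i/\sigma_i),\tag{4}$$
$$u_i=b_i+(1-\delta_i)p_i+\delta_iq_i,\tag{5}$$
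$$(\hat u_1,\hat u_2)=(\bar{\hat s},\bar{\hat a})\ \frac{\mu\hat a\hat s+\gamma_1\hat s\hat q_1+\gamma_2\hat a\hat q_2}{\gamma_1|\hat s|^2+\gamma_2|\hat a|^2}.\tag{6}$$
Equations (4)–(5) define a map $q=f(p,b)$ acting on each time sample. Equations (5)–(6) define a map $\hat p=g(\hat q,\hat b)$ acting on each frequency. Any vector of the form (6) is orthogonal to $\ker M$.

In the *scalar model*, $f$ is applied to independent variables $p_i\sim\mathcal N(0,\sigma_i^2)$ and $b_i(0)$. The map $g$ is applied to independent circular complex Gaussians $\hat q_i$ and $\hat b_i$, of variances $v_i$ and $1$.

**Lemma 1** *There are unique $\sigma_i,v_i>0$ such that $\mathbb Ef_i^2=v_i$ and $\mathbb E|g_i|^2=\sigma_i^2$ in the scalar model. They depend continuously on the profiles. For the clipping profiles, there is a value of $r$ at which $\sigma_i\tau_i=\Gamma w_i$ for $i=1,2$, with $\Gamma$ given by (3).*

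**Proposition 1** *Fix smooth profiles, with $\sigma_i$ as in Lemma 1. There is a random pair $p$ with the following properties. Define $u$ by (4), then $q$ by (5), then $u^\circ$ by (6). Whp, $|u-u^\circ|_n$ is negligible. Moreover, time averages of continuous functions of $(p_i,b_i,\operatorname{sign}b_i,1_{Z_i})$ of at most quadratic growth converge in probability to their expectations in the scalar model.*

The use of message passing to build certificates follows [12]. Our iteration is of the orthogonal type [14, 15], started at stationary variances as in [16]. State evolution results for structured matrices [17, 18] treat a fixed number of steps, with a matrix that does not depend on the inputs. We need a growing number of steps and a dependent matrix, and we obtain them from the affine symmetry of $\mathbb Z_n$.

### 4.2. Transversality

An approximate certificate says nothing about tangent vectors that almost vanish on $Z$. The next result shows that scaling is the only such direction.

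**Theorem 2** *Suppose $\rho_1+\rho_2<1$. There is a constant $A$ such that, whp, every $y\in\ker M$ orthogonal to $(a,-s)$ satisfies*
$$\|y\|_{\ell^1(Z)}\ge\Lambda^{-A}\sqrt n\,\|y\|_2.$$

Its proof starts from a statement that allows exceptional directions. Let $M_S$ be the restriction of $M$ to $\mathbb R^S$, and let $P_0$ be the orthogonal projection onto $\ker M_S^T$.

**Proposition 2** *Suppose $\rho_1+\rho_2<1$. There are constants $\theta_0,\beta_1,\beta_2>0$ such that, whp:*

*(i) the proportion of eigenvalues of $M_S^TM_S$ in $[0,\theta_0]$ is negligible;*

*(ii) in the Fourier basis, $P_0=\Omega^{-1}+P'+P''$, where $\Omega=\operatorname{diag}(1+\beta_1|\hat s|^2+\beta_2|\hat a|^2)$, the entries of $P'$ have modulus at most $n^{-1/3}$, and $\|P''\|_{(2)}$ is negligible.*

We then perturb the amplitudes of $b$ and expand to second order. With overwhelming probability, this destroys each exceptional direction other than scaling. A net argument in the spirit of [19] concludes.

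## 5. CONCLUSION

We determined when the true pair is a local minimum of $\ell^1$ blind deconvolution. Together with [2], this shows that a trivial global minimum and an exact local minimum coexist over an explicit region of constant densities.

The result is local and does not provide an initialization. The proof uses prime lengths and Gaussian amplitudes, and it leaves the critical case $\Gamma=1$ open. The experiment in [2] used a time-frequency prior on the source, so its value $0.4$ is only indicative for our model. Extending the formula to such priors is a natural next step.

## Appendix

In the proofs, except those of the corollaries, $c$ and $C$ denote generic positive constants.

### Proof of Lemma 1

Put $\varepsilon_i=(1-\rho_i)\mathbb E[\chi_i(G)(G-\chi_i(G))]$. Since $(1-\rho_i)\mathbb E[G\chi_i(G)]=1-\delta_i$, Cauchy–Schwarz gives $0<\varepsilon_i\le\delta_1\delta_2$. For clipping, $\varepsilon_i=\tau_i^2e(\rho_i,\delta_i)$.

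In the scalar model, the outputs of $f$ and of $g$ are uncorrelated with all their inputs. This follows directly from the definitions of $w_i,\delta_i,\mu$. As $w_i^2\rho_i=\pi/2$, the condition on $f$ reads
$$\delta_i^2v_i=\tfrac\pi2-1+(\delta_1\delta_2-\varepsilon_i)\sigma_i^2.\tag{7}$$

Let $X_i=\gamma_i(1-\delta_i)^2\sigma_i^2$ and $m=\mathbb E[\gamma_1\gamma_2E_1E_2/\Delta^2]\in(0,\delta_1\delta_2)$. Expanding (6) with $E_1=|\hat s|^2$ and $E_2=|\hat a|^2$, the condition on $g$ reads
$$X_i=o_i+(\delta_1\delta_2-m)\gamma_iv_i+m\gamma_{3-i}v_{3-i}.\tag{8}$$
Here $o_i\ge0$ is the contribution of $g(0,\hat b)$, and $o_1+o_2=\mu-\gamma_1-\gamma_2$.

Combining (7) and (8) gives
$$X=o+Q\Big[(\tfrac\pi2-1)k+\operatorname{diag}\Big(1-\frac{\varepsilon_i}{\delta_1\delta_2}\Big)X\Big],$$
where $Q$ is symmetric and stochastic, with positive entries. The linear part has spectral radius less than $1$ as long as one $\varepsilon_i$ is positive. Existence, uniqueness, positivity and continuity follow. Summing the two equations gives
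$$\sum_ik_i\varepsilon_i\sigma_i^2=\mu-\gamma_1-\gamma_2+(\tfrac\pi2-1)(k_1+k_2).\tag{9}$$

Now take the clipping profiles and set $\ell_i=\sigma_i\tau_i/w_i$. As $\delta_1\downarrow\rho_1$, both $\sigma_i$ have finite positive limits, so $\ell_1\to\infty$ while $\ell_2$ stays bounded. The reverse holds as $\delta_2\downarrow\rho_2$. Hence $\ell_1=\ell_2=:\ell$ for some $r$. By (9), $\ell^2$ is the ratio in (3) at this $r$.

It remains to show that this $r$ is a maximizer. Let primes refer to any other value $r'$. Write (6) as $\hat u=(\bar{\hat s},\bar{\hat a})\zeta$. For the inner product $\mathbb E[\Delta'\zeta_1\bar\zeta_2]$, the variables $\hat a\hat s/\Delta'$, $\hat s\hat q_1/\Delta'$ and $\hat a\hat q_2/\Delta'$ are orthogonal. Bessel's inequality for $\zeta$ gives
$$\sum_i\gamma_i'\,\mathbb E|\hat u_i|^2\ge\mu'+\sum_i\gamma_i'\delta_i^2v_i/\delta_i'.$$
Since $\mathbb E|\hat u_i|^2=\mathbb Eu_i^2=1+(1-\delta_i)^2\sigma_i^2+\delta_i^2v_i$, this is equivalent to
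$$\sum_ik_i'\Big[\frac{(1-\delta_i)^2\sigma_i^2}{1-\delta_i'}-\mathbb Eu_i^2+1\Big]\ge\mu'-\gamma_1'-\gamma_2'.\tag{10}$$

On the other hand,
$$\sup_{|\chi|\le1}\Big[\frac{(1-\rho)^2(\mathbb EG\chi(G))^2}{1-\delta}-(1-\rho)\mathbb E\chi(G)^2\Big]=\sup_{t\ge0}\big[(\delta-\rho)t^2-(1-\rho)\mathbb E(t|G|-1)_+^2\big]=e(\rho,\delta).$$
For the first equality, write $z^2/(1-\delta)=\sup_t(2tz-(1-\delta)t^2)$ and optimize $\chi$ pointwise. The second supremum is attained at $t=1/\tau$, or at $t=0$ if $\delta\le\rho$.

The bracket in (10) is therefore at most $\ell^2w_i^2e(\rho_i,\delta_i')-(\frac\pi2-1)$. So the ratio in (3) at $r'$ is at most $\ell^2$, and $\ell=\Gamma$.

For equal densities, $\ell_1=\ell_2$ at $r=1$ by symmetry. Finally, $w_i^2e(\rho_i,\delta_i)$ is strictly decreasing in $\rho_i<\delta_i$, which gives the monotonicity of $\Gamma$. □

### Two auxiliary lemmas

Call a sequence *moderate* if it is at most $\exp((\log\log n)^{O(1)})$. A product of $(\log\log n)^{O(1)}$ uniformly moderate factors is moderate. Call a random variable *tiny* if its $L^{\lceil\log n\rceil}$ norm is at most a moderate multiple of $n^{-1/2}$. A maximum of $n^{O(1)}$ uniformly tiny variables is tiny.

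Let $\Xi$ consist of a fixed number of independent standard Gaussian vectors $\Xi_l\in\mathbb R^n$. The affine maps $t\mapsto mt+t_0$, $m\ne0$, act by permuting coordinates. A vector or matrix function of $\Xi$ is *equivariant* if it commutes with this action.

We use the following terms.

- A *time site* is a coordinate axis. A *frequency site* is the real span of the sinusoids of frequencies $\pm\omega$. The projection onto a site $\alpha$ is $\pi_\alpha$, and $\alpha=0$ always denotes the zero frequency.
- A *time letter* or *frequency letter* is an equivariant $n\times n$ matrix $A(\Xi)$ that commutes with all sites of that type. We require $\sup\|A\|$ to be moderate, as well as the Lipschitz constant of $A$ into the Frobenius norm.
- A letter is *centered* if $\mathbb E\operatorname{tr}A=0$.
- A *word* is a product of $(\log\log n)^{O(1)}$ letters. It is *reduced* if its letters are centered and alternate in type.
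- A word is *$\alpha$-admissible* if it is reduced and contains a letter whose type differs from that of $\alpha$.

**Lemma 2** *Let $W$ be a word.*

*(i) If $\alpha\ne\alpha'$, then $\pi_\alpha W\pi_{\alpha'}$ is tiny.*

*(ii) If $\alpha\ne0$ and $W$ is $\alpha$-admissible, then $\pi_\alpha W\pi_\alpha$ is tiny.*

*(iii) Let $\alpha\ne0$. Suppose that, for each letter of the type of $\alpha$, the part of $W$ on its left or the part on its right is $\alpha$-admissible. Then $\pi_\alpha W\pi_\alpha-(\mathbb E\operatorname{tr}_nW)\pi_\alpha$ is tiny.*

*Proof.* As $n$ is prime, the affine group is doubly transitive. Thus $\mathbb EW=c_1I+c_2\pi_0$, with $c_1,c_2$ moderate. The expressions in (i) and (iii) therefore have tiny means.

By the Gaussian inequality $\|F-\mathbb EF\|_{L^k}\le C\sqrt k\,\|\nabla F\|_{L^k}$, it suffices to bound gradients. Let $F$ be an entry of $\pi_\alpha W\pi_{\alpha'}$. Differentiating the letter $A$ in $W=W_1AW_2$ contributes to $|\nabla F|$ at most a moderate multiple of
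$$\Big(\sum_\zeta\|\pi_\alpha W_1\pi_\zeta\|^2\|\pi_\zeta W_2\pi_{\alpha'}\|^2\Big)^{1/2},$$
where $\zeta$ runs over the sites of the type of $A$. Since $\sum_\zeta\|\pi_\zeta W_2\pi_{\alpha'}\|^2\le2\|W_2\|^2$, this is at most a moderate multiple of
$$\max_{\zeta\ne\alpha}\|\pi_\alpha W_1\pi_\zeta\|+\|\pi_\alpha W_1\pi_\alpha\|\,\|\pi_\alpha W_2\pi_{\alpha'}\|.\tag{11}$$
The second term occurs only if $A$ has the type of $\alpha$.

Claim (i) follows by induction on the length, starting from $\|\pi_\alpha\pi_{\alpha'}\|\le\sqrt{2/n}$. Each step loses only a moderate factor.

We prove (ii) and (iii) by a joint induction. Claim (iii) follows from (11), from (i), and from (ii) for shorter words. For (ii), first remove any outer letters that have the type of $\alpha$, since they commute with $\pi_\alpha$. Then (iii) applies, and it remains to bound $\mathbb E\operatorname{tr}_nW$. This vanishes for a single letter. Otherwise $W=AW'A'$, and
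$$\operatorname{tr}_nW=n^{-1}\sum_\zeta\operatorname{tr}(A'A\,\pi_\zeta W'\pi_\zeta),$$
summed over the sites of the type of $A$. The shorter word $W'$ is $\zeta$-admissible. The site $\zeta=0$ contributes at most a moderate multiple of $1/n$. □

**Lemma 3** *Let $v^1,\dots,v^m$ be a bounded number of equivariant mean-zero vectors, and let $\Sigma=(\mathbb Ev^i(0)v^l(0))_{i,l}$. Suppose that their Jacobian blocks are sums of moderately many words $VE$, where $E$ is a time letter and $V$ is either empty or reduced and ending with a frequency letter. The following hold up to $n^{-c}$ in quadratic Wasserstein distance.*

*(i) If every $V$ begins with a frequency letter, then $(v^i(t))_i$ is $\mathcal N(0,\Sigma)$ and independent of $\Xi(t)$.*

*(ii) If no $V$ does, then for $\omega\ne0$ the vector $(\hat v^i(\omega))_i$ is circular complex Gaussian with covariance $\Sigma$.*

*Proof.* Let $F$ list the real coordinates concerned, including $\Xi(t)$ in case (i). As in [20], Gaussian integration by parts gives $\mathbb E[F_i\varphi(F)]=\sum_l\mathbb E[T_{il}\partial_l\varphi(F)]$, with
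$$T_{il}=\int_0^1\big\langle\nabla F_l(\Xi),\nabla F_i(z\Xi+\sqrt{1-z^2}\,\Xi')\big\rangle\,dz,$$
where $\Xi'$ is an independent copy of $\Xi$.

The integrands are sums of entries of $\pi_\alpha VEE'^TV'^T\pi_\alpha$, to which Lemma 2(iii) applies. In case (i) there are also constants and entries of $\pi_\alpha VE\pi_\alpha$, and the latter are tiny by Lemma 2(ii). Thus $T-\mathbb ET$ is tiny, and so is the covariance of $v^i(t)$ with $\Xi(t)$ in case (i).

Let $N$ be Gaussian with the covariance of $F$. Interpolating between $F$ and $N$ gives
$$|\mathbb E\varphi(F)-\mathbb E\varphi(N)|\le C\|\nabla^2\varphi\|_\infty\,\mathbb E\|T-\mathbb ET\|.$$
Mollifying Lipschitz test functions bounds the $W_1$ distance by $n^{-1/4+o(1)}$. Fourth moments are moderate, so Hölder's inequality bounds $W_2$ by $n^{-c}$.

Finally, $\mathbb E[v^i(v^l)^T]=c_1I+c_2\pi_0$, with moderate coefficients by the Poincaré inequality. This identifies the covariance in case (ii), up to a moderate multiple of $1/n$. □

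### Proof of Proposition 1

Let $L=\lceil(\log\log n)^2\rceil$ and $\eta=\exp(-(\log\log n)^3)$. Then $1/\eta$ is moderate, while $C^L\eta$ and $\kappa^L$ are negligible for any constants $C$ and $\kappa\in(0,1)$.

*Smoothing.* Write $b_i(t)=\psi_i(\Xi_i(t))$, where the quantile map $\psi_i$ is odd and Lipschitz. Replace $b_i$, $\operatorname{sign}b_i$ and $1_{Z_i}$ by mollified functions of $\Xi_i$, with moderate derivatives and $L^2$ errors at most $\eta^2$. For the replacement $\tilde b$ of $b$ we take the error uniformly at most $\eta^2$. By Hoeffding's inequality, whp,
$$\|\hat{\tilde b}-\hat b\|_\infty\le\eta^2\Lambda.\tag{12}$$

Let $\tilde f$ be $f$ with these replacements. Let $\tilde g$ be $g$ times a smooth cutoff that depends only on moduli. The cutoff equals $1$ when $|\hat b|\ge2\eta$ and $|(\hat q,\hat b)|\le1/\eta$. It vanishes when $|\hat b|\le\eta$ or $|(\hat q,\hat b)|\ge2/\eta$.

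*Iteration.* Start from $p_i^0=\sigma_i\Xi_{i+2}$ and set
$$q^j=\tilde f(p^j,\Xi)-A_jp^j,\qquad\hat p^{j+1}=\tilde g(\hat q^j,\hat{\tilde b})-B_j(\hat q^j,\hat{\tilde b}).$$
The deterministic matrices $A_j$ and $B_j$ consist of the expected normalized traces of the corresponding Jacobian blocks. The corrected blocks are therefore centered letters.

All these vectors are equivariant. Changing the signs of $\Xi_i$ and $\Xi_{i+2}$ changes the sign of channel $i$ only. So the vectors have mean zero, and different channels are uncorrelated. By the chain rule, Lemma 3(i) applies to the $p^j$ for $1\le j\le L+1$, and Lemma 3(ii) applies to $\tilde b$ and the $q^j$. The zero frequency contributes at most a moderate multiple of $1/n$ to the averages below.

*Variances.* Suppose the variances of $p^j(t)$ are within a small $\varepsilon$ of $\sigma_i^2$. Near a nondegenerate covariance, the Gaussian expectation of a function of quadratic growth is Lipschitz in the covariance. Integration by parts expresses $A_j$ and $B_j$ through such expectations, which vanish in the scalar model.

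We obtain in turn, with errors $O(\varepsilon+\eta)$:

1. $A_j=0$;
2. the covariance of $(q^j(t),\tilde b(t))$ is $\operatorname{diag}(v_1,v_2,1,1)$;
3. $B_j=0$;
4. the variances of $p^{j+1}(t)$ are $\sigma_i^2$.

By induction, all these errors are at most $C^L\eta$ for $j\le L$.

*Convergence.* In the scalar model, $\partial u_i/\partial p_i$ lies in $[0,1]$ and has mean $1-\delta_i$. Since $\chi_i$ is smooth, this derivative is not $\{0,1\}$-valued. Its variance is therefore at most $\kappa\delta_1\delta_2$, for some $\kappa<1$.

For centered jointly Gaussian $P,P'$ of equal variance, the Hermite expansion gives $\mathbb E(h(P)-h(P'))^2\le\mathbb Eh'(P)^2\,\mathbb E(P-P')^2$. Apply this conditionally on $b(t)$. Up to errors $C^L\eta$,
$$\delta_1\delta_2\,\mathbb E|q_i^j-q_i^{j-1}|_n^2\le\kappa(1-\delta_i)^2\,\mathbb E|p_i^j-p_i^{j-1}|_n^2.$$

Up to the same errors, $\hat q^j-\hat q^{j-1}$ is Gaussian and independent of $\hat{\tilde b}$ at each nonzero frequency. Since $g$ is affine in $\hat q$, the computation behind (8) gives
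$$\sum_i\gamma_i(1-\delta_i)^2\,\mathbb E|p_i^{j+1}-p_i^j|_n^2=\delta_1\delta_2\sum_i\gamma_i\,\mathbb E|q_i^j-q_i^{j-1}|_n^2+O(C^L\eta).$$
Hence $\mathbb E|p^{L+1}-p^L|_n^2$ is negligible.

*Removing the smoothing.* Take $p=p^L$. Then $q-q^L$ is negligible in mean square, and $g$ is $C$-Lipschitz in $\hat q$. Where the cutoff equals $1$, (12) shows that replacing $\tilde b$ by $b$ changes $g$ by $O(\eta\Lambda(1+|\hat q^L|))$. The other frequencies contribute a negligible amount, by Lemma 3(ii) and the bound $|g|\le C|(\hat q,\hat b)|$. Thus
$$\hat u_i-\hat u_i^\circ=(1-\delta_i)\big(\hat p_i-g_i(\hat q,\hat b)\big)$$
is whp negligible in $|\cdot|_n$.

Finally, Lemma 3(i) and the Poincaré inequality show that the empirical law of $(\Xi_i(t),p_i(t))$ converges, with its second moments, to $\mathcal N(0,1)\otimes\mathcal N(0,\sigma_i^2)$. This gives the statement on averages. □

### Proof of Proposition 2

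*Parameters.* For $\beta=\operatorname{diag}(\beta_1,\beta_2)>0$, put
$$\Omega=I+M\beta M^T,\qquad\Pi=\beta^{1/2}M^T\Omega^{-1}M\beta^{1/2},\qquad d_i=\mathbb E\frac{\beta_iE_i}{1+\beta_1E_1+\beta_2E_2}.$$
As a function of $\log\beta$, the expression $\mathbb E\log(1+\beta_1E_1+\beta_2E_2)-\sum_i\rho_i\log\beta_i$ has positive definite Hessian. It is coercive because $\rho_1+\rho_2<1$. Its minimizer satisfies $d_i=\rho_i$, and provides the $\beta_i$ of the statement.

By the implicit function theorem, for small $\theta\ge0$ there is a continuous choice $\beta(\theta)$ such that
$$d_i=\rho_i+(1-\rho_i)\phi_i,\qquad\phi_i=\beta_i\theta/(1+\beta_i\theta).$$
Set $\mathcal L=\Pi-1_Z-\phi1_S$. Then $\mathcal L=(\Pi-d)+D^{-1}$, where $D$ is the centered diagonal matrix with blocks
$$D_i=\frac{1_{S_i}-\rho_i}{\rho_i(1-\rho_i)(1-\phi_i)}.$$

*An approximate inverse.* Smooth $D$ and $\Pi-d$ as in the previous proof, and center their blocks exactly. The results $\tilde D,\tilde\Pi$ have bounded norms, and their blocks are letters. By Lemma 3(ii), they are whp within $O(\eta)$ of the originals in $\|\cdot\|_{(2)}$.

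Let $W_j=(\tilde D\tilde\Pi)^j$, and let $m^j_{il}$ be the normalized traces of the blocks of $W_j^TW_j$. Apply Lemma 2(iii) to $W_j^TW_j$ at time sites, and then to $\tilde DW_j^TW_j\tilde D$ at frequency sites. Since $\operatorname{tr}_n(\tilde D_1\tilde D_2)$ is tiny, we get, up to a tiny error,
$$m_{11}^{j+1}+m_{22}^{j+1}=\sum_im_{ii}^j\,\operatorname{tr}_n(\tilde D_i^2)\,\operatorname{tr}_n\big((\tilde\Pi^2)_{ii}\big).$$

At $\theta=0$, the first trace tends to $1/(\rho_i(1-\rho_i))$. The second has a limit strictly below $\rho_i(1-\rho_i)$, because $\Pi^2=(1-\Omega^{-1})\Pi$ at each frequency. By continuity there are $\theta_0>0$ and $\kappa\in(0,1)$ such that $\|W_j\|_{(2)}^2\le3\kappa^j$ for $j\le L$. This holds whp, simultaneously on a grid of $[0,\theta_0]$ with mesh $\varepsilon=\kappa^{L/4}$.

Consequently $\mathcal R=\sum_{j<L}(-1)^jW_j\tilde D$ satisfies
$$\|\mathcal R\|_{(2)}\le C,\qquad\|\mathcal R\mathcal L-I\|_{(2)}\le\varepsilon.\tag{13}$$

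*Proof of (i).* For $y\in\mathbb R^S$, let $v=\beta^{-1/2}y+\beta^{1/2}M^TMy$. Pairing with $\beta^{-1/2}y$ shows that $\|v\|_2\ge c\|y\|_2$. Also $\Pi v=\beta^{1/2}M^TMy$, so
$$\mathcal Lv=\beta^{1/2}(1+\beta\theta)^{-1}(M_S^TM_S-\theta)y.$$
If $N$ eigenvalues lie within $\varepsilon$ of a grid point, there is thus a projection $Q$ of rank $N$ with $\|\mathcal LQ\|\le C\varepsilon$. By (13), $\|Q\|_{(2)}\le C\varepsilon$, so $N\le C\varepsilon^2n$. Summing over the grid bounds the total count by $C\varepsilon n$.

*Proof of (ii).* Take $\theta=0$, and set $J=\Omega^{-1}M\beta^{1/2}$ and $\tilde P=\Omega^{-1}-J\mathcal RJ^T$.

If $z\in\ker M_S^T$ and $v=\beta^{1/2}M^Tz$, then $\mathcal Lv=-J^Tz$. Hence $\tilde Pz=z+J(\mathcal R\mathcal L-I)v$.

If $z=My$ with $y\in\mathbb R^S$, then $J^Tz=\mathcal L\beta^{-1/2}y$. Hence $\tilde Pz=-J(\mathcal R\mathcal L-I)\beta^{-1/2}y$.

Whp $\|M\|\le\Lambda$. By (i), $\|(\tilde P-P_0)(I-Q)\|_{(2)}$ is then negligible, for some projection $Q$ of rank $O(\varepsilon n)$. The remaining part is negligible too, because
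$$\|\mathcal RJ^TQ\|_{(2)}\le C\sum_j\min(C^j\sqrt\varepsilon,\ \kappa^{j/2}).$$

Finally, the blocks of $\mathcal R$ are sums of reduced words containing a time letter. By Lemma 2, their Fourier entries are tiny, except possibly at $(0,0)$. We put that single entry, which is moderate, into $P''$. Since $J$ is a bounded Fourier multiplier, (ii) follows. □

### Proof of Theorem 2

Let $\nu=\Lambda^{-A_0}$, $\epsilon=\nu^4$ and $\vartheta=\epsilon^7$, where $A_0$ is a large constant. In this proof, $\lesssim$ and $O(\cdot)$ hide powers of $\Lambda$ that do not depend on $A_0$. Vector errors are measured in $|\cdot|_n$. We show that whp there is no $y$ with
$$My=0,\qquad y\perp(a,-s),\qquad|y|_n=1,\qquad\|y\|_{\ell^1(Z)}\le\vartheta^2n.\tag{14}$$

Given $S$, write $b=(b^0+h)/\sqrt{1+\epsilon^2+\epsilon^3}$ with $h=\epsilon\xi+\epsilon^{3/2}\xi'$. Here $b^0,\xi,\xi'$ are independent, each with the conditional law of $b$. Let $M^0=M(b^0)$. Whp, $\|M^0\|$, $\|M(\xi)\|$ and $\|M(\xi')\|$ are at most $\Lambda$, and all events below are intersected with this one.

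In this proof $D_i=(1_{S_i}-\rho_i)/(1-\rho_i)$. By the bounded differences inequality, whp,
$$\frac1n\sum_{t\in S_i}e^{2\pi\mathrm i\omega t/n}=\rho_i1_{\omega=0}+O(n^{-1/2}),\qquad\frac1n\sum_tD_i(t)1_{S_l}(t-t')=O(n^{-1/2}).\tag{15}$$
The first estimate holds for all $\omega$. The second holds for all $(i,l,t')$ except when $i=l$ and $t'=0$.

We condition on a $b^0$ satisfying these bounds and Proposition 2. The matrix $\Omega$ refers to $b^0$.

*Step 1: a small net.* Let $H\subset\mathbb R^S$ be spanned by the eigenvectors of $(M_S^0)^TM_S^0$ with eigenvalue above $\theta_0$. Let $R$ be the pseudo-inverse of $M^0|_H$, so that $\|R\|\le C$.

For $T\subset Z$ of size $\lfloor\vartheta n\rfloor$, let $N_T$ be the orthogonal complement of $H$ in $\mathbb R^{S\cup T}$. Its dimension is at most $2\vartheta n$. Let $P$ be the projection onto $(M^0\mathbb R^{S\cup T})^\perp$. Then $P$ has the decomposition of Proposition 2(ii), with $\|P''\|_{(2)}\le2\sqrt\vartheta$. Also, $I-P-M^0R$ is a projection of rank at most $2\vartheta n$.

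Take a $\vartheta$-net of the ball of radius $2$ in $(I-RM^0)N_T$. The number of pairs $(T,\bar y)$ with $\bar y$ in this net is at most $\exp(C\vartheta n\log(1/\vartheta))$.

Suppose $y$ satisfies (14), and let $T$ index its largest entries on $Z$. Then $y=y_H+y_N+O(\vartheta)$, with $y_H\in H$ and $y_N\in N_T$. Apply $R$ and $P$ to the equation $M^0y=-M(h)y$. For some net point $\bar y$,
$$y=\bar y-RM(h)y+O(\vartheta),\qquad PM(h)y=O(\vartheta).$$
In particular $y=\bar y+O(\epsilon)$.

Put $K=M(\bar y)1_S$ and $Y=RK$. These matrices have bounded $\|\cdot\|_{(2)}$ norms, and $Y=1_SY1_S$. Substituting the first relation into itself and then into the second gives
$$PKh-PM(h)Yh=O(\epsilon^3).$$
The term quadratic in $\xi'$ is itself $O(\epsilon^3)$. Hence, for a vector $z(\xi)$ that does not depend on $\xi'$,
$$|\mathcal A\xi'+z(\xi)|_n\lesssim\epsilon^{3/2},\qquad\mathcal A=P\big[K-\epsilon M(\xi)Y-\epsilon M(Y\xi)1_S\big].\tag{16}$$
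Note that $Y\xi=RM(\xi)\bar y=O(1)$, so $\|\mathcal A\|_{(2)}\lesssim1$.

*Step 2: a lower bound on $\mathcal A$.* Call $\bar y$ *far* if, for all real $c_1,c_2$, the transform of $\bar y-(c_1b_1^0,c_2b_2^0)$ has $\ell^1$ norm at least $\nu n$. We claim that, for each far $\bar y$,
$$\|\mathcal A\|_{(1)}\gtrsim\epsilon\nu\quad\text{except with probability }\exp(-\epsilon^6n).\tag{17}$$

This is immediate if $\|PK\|_{(1)}\ge\nu^2$. Otherwise $\|K-M^0Y\|_{(1)}\lesssim\nu^2$.

Let $Y(\omega)$ be the $2\times2$ diagonal block of $Y$ at frequency $\omega$. The corresponding blocks of $K$ and $M^0Y$ are
$$n^{-1}\big(|S_1|\hat{\bar y}_2(\omega),\ |S_2|\hat{\bar y}_1(\omega)\big)\qquad\text{and}\qquad\big(\hat b_2^0(\omega),\hat b_1^0(\omega)\big)Y(\omega).$$
Passing to diagonal blocks does not increase the nuclear norm. Since $\bar y$ is far, it follows that
$$n^{-1}\sum_\omega\big\|Y(\omega)-\operatorname{diag}(\operatorname{tr}_nY_{11},\operatorname{tr}_nY_{22})\big\|\gtrsim\nu.$$

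Take the phases of the entries of these differences, and subtract from the two diagonal entries their means over $\omega$. This defines a real $2\times2$ block circulant matrix $\Phi$ with
$$\|\Phi\|\le4,\qquad\operatorname{tr}\Phi_{ii}=0,\qquad\operatorname{tr}_n(\Phi^TY)\gtrsim\nu.$$

Set $V=\Omega D\Phi1_S$, with $\Omega$ acting on each channel. Then $\|V\|\lesssim1$. The Fourier diagonal of $D_i\Phi_{il}1_{S_l}$ is the circulant whose kernel is that of $\Phi_{il}$ multiplied by the correlation in (15). The kernel of $\Phi_{ii}$ vanishes at $0$. So the Fourier diagonals of the blocks of $V$ are $O(n^{-1/2})$ in $\|\cdot\|_{(2)}$.

We test $\mathcal A$ against $M(\xi)V$, whose operator norm is $O(1)$. The normalized trace pairing equals $I_1-\epsilon I_2-\epsilon I_3$, with the following three terms.

- $I_1=\operatorname{tr}_n(V^TM(\xi)^TPK)$ is a centered Gaussian of variance $O(1/n)$. Thus $|I_1|\le\epsilon\nu^2$, except with probability $2\exp(-\epsilon^3n/\Lambda^C)$.

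- $I_2=\operatorname{tr}_n(V^TM(\xi)^TPM(\xi)Y)$. Cap the singular values of $Y$ at $\nu^{-2}$. This changes $Y$ by $O(\nu^2)$ in $\|\cdot\|_{(1)}$, and so changes $I_2$ by $O(\nu^2)$. The resulting quadratic form in $\xi$ has operator norm $O(\nu^{-2}/n)$. By the Hanson–Wright inequality it is within $\nu^2$ of its mean, except with probability $2\exp(-\epsilon^2n/\Lambda^C)$. By (15) and the decomposition of $P$, we have $\mathbb E[M(\xi)^TPM(\xi)]=\Omega^{-1}+O(\sqrt\vartheta)$ in $\|\cdot\|_{(2)}$. As $D=1$ on $S$, this gives $I_2=\operatorname{tr}_n(\Phi^TY)+O(\nu^2)$.

- $I_3=\operatorname{tr}_n(V^TM(\xi)^TPM(v))$, with $v=Y\xi$. In the Fourier basis, $I_3=n^{-1}\sum_{i,l}\hat\xi_{3-i}^*F_{il}\hat v_{3-l}$, where $F_{il}$ is the entrywise product of $P$ and $\overline{V_{il}}$. Schur's inequality gives $\|F_{il}\|\lesssim1$. The decomposition of $P$ and the small diagonal of $V_{il}$ give $\|F_{il}\|_{(2)}\lesssim\sqrt\vartheta$. By Gaussian concentration, $|F_{il}^*\hat\xi_{3-i}|_n\le\nu^2$, except with probability $\exp(-\epsilon n/\Lambda^C)$. Thus $I_3=O(\nu^2)$.

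These three estimates prove (17).

*Step 3: no far point occurs.* Fix $\xi$ such that $m:=\|\mathcal A\|_{(1)}\gtrsim\epsilon\nu$. Cap the singular values of $\mathcal A$ at $2\|\mathcal A\|_{(2)}^2/m$. The capped matrix $\mathcal A'$ satisfies $\|\mathcal A'\|_{(2)}\ge\|\mathcal A'\|_{(1)}\ge m/2$ and $\|\mathcal A'\|\lesssim1/m$.

The covariance of $\xi'$ dominates the identity on $\mathbb R^S$. Anderson's inequality and Gaussian concentration therefore give
$$\mathbb P\big(|\mathcal A\xi'+z|_n\le m/4\big)\le\mathbb P\big(|\mathcal A'\xi'|_n\le m/4\big)\le2\exp(-\epsilon^5n/\Lambda^C).$$

Since $\epsilon^{3/2}=\epsilon\nu^2$, the event (16) has probability at most $2\exp(-\epsilon^6n)$ for each far point, when $A_0$ is large. A union bound over the net shows that whp it holds for no far point.

*Step 4: the remaining points.* Whp, any $y$ satisfying (14) can now be written $y=(c_1a,c_2s)+y'$, with $\|\hat y'\|_1\lesssim\nu n$. To pass from $b^0$ to $b$ here, note that $\|\hat b_i^0\|_1\ge\|b_i^0\|_2^2/\Lambda\gtrsim n$ whp, so $c_i=O(1)$.

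By Lemma 3(ii), the Poincaré inequality and (12), the average of $\min(|\hat a|,|\hat s|)$ tends to a positive constant. Hence $\|\hat a\hat s\|_1\ge cn$ whp, and $My=0$ forces $|c_1+c_2|\lesssim\nu$. The vector $y''=y-c_1(a,-s)$ therefore satisfies
$$My''=0,\qquad|y''|_n\ge1,\qquad\|\hat y''\|_1\lesssim\nu n,\qquad\|y''\|_{\ell^1(Z)}\le\vartheta^2n.$$

Let $\varsigma$ be a vector of independent random signs. Symmetrization and the contraction principle [21] give
$$\mathbb E\sup_{\|\hat v\|_1\le1}\Big|\sum_t\big(1_{Z_i}(t)-1+\rho_i\big)|v(t)|\Big|\le4\,\mathbb E\|\hat\varsigma\|_\infty\le C\sqrt\Lambda.$$
So whp $(1-\rho_i)\|v\|_1\le\|v\|_{\ell^1(Z_i)}+\Lambda\|\hat v\|_1$ for all $v\in\mathbb R^n$. It follows that $\|y''\|_1\lesssim\nu n$.

On the other hand, $\mathbb Z_2\times\mathbb Z_n\simeq\mathbb Z_{2n}$. So $\sqrt nM$ consists of $n$ fixed rows of a circulant matrix of size $2n$, generated by independent centered subgaussian entries of unit variance. By [22, Theorem 4.1], whp $M$ has restricted isometry constant at most $1/3$ at order $cn/\Lambda^4$. This implies $\|v\|_1\ge cn|v|_n/\Lambda^2$ for all $v\in\ker M$ [23, Chapter 6]. For $A_0$ large, this contradicts the bounds on $y''$. □

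### Proof of Theorem 1

Assume first that $\rho_1+\rho_2<1$. Take $r$ from Lemma 1, and apply Proposition 1 with smooth profiles close to clipping. Whp, $n/\|b_i\|_1=w_i+O(n^{-1/3})$.

*Upper bound.* Given $\varepsilon>0$, we can choose the profiles so that $|u_i|\le(\Gamma+\varepsilon)w_i$ on $Z_i$. Both sides of (1) are unchanged when a multiple of $(a,-s)$ is added to $y$, so we may assume $y\perp(a,-s)$. Since $\langle u^\circ,y\rangle=0$,
$$\Big|\sum_iw_i\langle\operatorname{sign}b_i,y_i\rangle\Big|\le(\Gamma+\varepsilon)\sum_iw_i\|y_i\|_{\ell^1(Z_i)}+n\,|u-u^\circ|_n\,|y|_n.$$
By Theorem 2, the last term is $o(\|y\|_{\ell^1(Z)})$, uniformly in $y$. So is the error made by replacing $w_i$ with $n/\|b_i\|_1$. Thus $\Gamma_n\le\Gamma+2\varepsilon$ whp.

*Lower bound.* Set $y_i=\gamma_i(u_i^\circ-q_i)-\mu b_i/2$. By (6), $My=0$. By (5), up to a negligible error,
$$y_i=k_i(p_i-u_i)+(\gamma_i/\delta_i-\mu/2)\,b_i.$$
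Since $\langle u,y\rangle=o(n)$, Proposition 1 gives
$$-\frac1n\sum_iw_i\langle\operatorname{sign}b_i,y_i\rangle\to\sum_ik_i\varepsilon_i\sigma_i^2,$$
$$\frac1n\sum_iw_i\|y_i\|_{\ell^1(Z_i)}\to\sum_ik_iw_i\sigma_i(1-\rho_i)\,\mathbb E|G-\chi_i(G)|.$$
Let $N=\sum_ik_iw_i^2e(\rho_i,\delta_i)>0$. As the profiles tend to clipping, these two limits tend to $\Gamma^2N$ and $\Gamma N$. Hence $\Gamma_n\ge\Gamma-\varepsilon$ whp.

*The case $\rho_1+\rho_2\ge1$.* Let $\rho_i'=t\rho_i$ with $t<1/(\rho_1+\rho_2)$. Enlarge $Z_i$ to a set $Z_i'=\{|\Xi_i|\le\text{const}\}$ of density $1-\rho_i'$. Use $Z_i'$ in (4) and $\rho_i'$ in the definition of profiles, but keep the term $w_i\operatorname{sign}b_i$.

The two terms of (4) remain uncorrelated in the scalar model. So the proofs of Lemma 1, Proposition 1 and the lower bound apply unchanged, with $e(\rho_i',\delta_i)$ in place of $e(\rho_i,\delta_i)$. As $Z\subset Z'$, the modified value of $\Gamma$ is an asymptotic lower bound for $\Gamma_n$.

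Now let $t\uparrow1/(\rho_1+\rho_2)$, and evaluate the ratio in (3) at the $r$ for which $\delta_1=\rho_1/(\rho_1+\rho_2)$. Its denominator tends to $0$, while its numerator is a positive constant. Hence $\Gamma_n\to\infty$ in probability. □

### Proof of Corollary 1

Whp, $\hat a$ and $\hat s$ have no zeros, so $M$ is surjective.

(i) Write a feasible pair in the stated neighborhood as $(\hat ae^{c+\hat h},\hat se^{-c-\hat h})$, with $c$ and $h$ real. Choose $c$ so that the kernel vector $y$ with $\hat y=(\hat a\hat h,-\hat s\hat h)$ is orthogonal to $(a,-s)$. Then $|c|$ and $\|\hat h\|_\infty$ are $O(\Lambda^{-A})$.

Let $F(c,h)$ be the cost divided by $\|a\|_1$, so that $F(c,0)=2\cosh c$. Let $A'$ be the exponent in Theorem 2. Convexity of the $\ell^1$ norm and (1) give
$$F(c,h)-F(c,0)\ge\big(c_0\Lambda^{-A'}-O(\Lambda^{-A})\big)|y|_n,$$
with $c_0>0$. For $A=A'+1$, this is positive whenever $h\ne0$, so $(a,s)$ is the unique minimizer.

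By convexity again, the derivative of $F$ in the direction $-h$ is at most the normalized cost of $(\hat a'(1-\hat h),\hat s'(1+\hat h))$ minus $F(c,h)$. This difference equals $F(c,0)-F(c,h)+O(\Lambda^{-A}|y|_n)$, which is negative for $h\ne0$. A stationary point therefore has $h=0$, and then $c=0$.

For the last claim, minimize (P1) over a small closed ball around $(a,s)$. Every limit point of these minimizers is feasible for (P0) and costs no more than $(a,s)$, so it equals $(a,s)$. The minimizers are thus eventually interior to the ball.

(ii) Stationarity of $(a,s)$ means that some subgradient of the cost is orthogonal to $\ker M$. Testing against $(a,-s)$ gives $C=\|a\|_1/\|s\|_1$. Testing against all of $\ker M$ then gives $\Gamma_n\le1$, which fails whp.

At a stationary point $b'$ of (P1), some subgradient of the penalty lies in the row space of $M(b')$. Subgradients are bounded and have a closed graph, and this row space is continuous at $b$. A sequence of such points converging to $b$ would therefore make $b$ stationary for (P0). □

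### Proof of Corollary 2

Fix $n$ and a realization for which Theorem 2 holds, and use the parametrization above. The product $\|a'\|_p^p\|s'\|_p^p$ does not depend on $c$. For small $y\ne0$, the entries on $Z$ increase it by at least a constant times $|y|_n^p$. The entries on $S$ change it by $O(|y|_n)$. The product therefore increases strictly, and the arithmetic–geometric mean inequality concludes. For $y=0$, the cost is $2\|a\|_p\cosh c$. □
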